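\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}

\newcommand{\model}{\emph{cm-BO}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{A Short Proof of the Regret Bound for Clustering-based Meta Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Regret Bound for Clustering-based Meta-BO}
\institute{}
\maketitle

\begin{abstract}
Bayesian Optimization (BO) can reuse earlier tasks by assembling its prior
from their posteriors. For the clustering-based method \model{}, Nguyen et
al.\ bound the instantaneous regret by a GP-UCB term plus a term describing
the source tasks. Their derivation imports a martingale confidence bound and
several perturbation lemmas, and then solves an inequality with the regret on
both sides. We give a self-contained proof of little more than a page. It
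(1) bounds the posterior error pointwise in two ways, (2) rescales that error
so that the acquisition function becomes an upper confidence bound for an
auxiliary objective, and (3) applies the usual UCB inequality to this
objective. Counterexamples show that the published inequality is false without
side conditions that its proof uses but its statement omits. We recover it,
with the same constants, in every case that the original argument covers and
in others. It follows from a sharper bound that is valid for every exploration
parameter.

\keywords{Bayesian optimization \and Gaussian process \and Meta learning
\and Regret bound}
\end{abstract}

\section{Introduction}

When a black-box function is costly to evaluate, data from related tasks are
worth reusing. Meta Bayesian Optimization (meta-BO) feeds such data into the
Gaussian Process (GP) surrogate or into the acquisition function. The \model{}
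method of Nguyen et al.~\cite{nguyen} clusters the posteriors of the source
tasks and combines the cluster centers into a prior that changes at each
query. Its main guarantee \cite[Theorem 2]{nguyen} bounds the instantaneous
regret of the upper confidence bound rule (GP-UCB) under this prior.

The analysis has to deal with an exploration parameter $\xi$ that differs from
the confidence width $\beta_\tau$. In \cite{nguyen}, the mismatch leaves a
difference of two posterior means. This difference is expanded until the
regret reappears, and the resulting inequality is solved for the regret. We
avoid the mismatch by changing the objective. If the target $f$ lies within
$\beta_\tau$ standard deviations of the posterior mean $\mu$, then
\[
h:=\mu+\frac{\xi}{\beta_\tau}(f-\mu)
\]
lies within $\xi$ standard deviations of it. The ordinary one-line UCB
argument therefore applies to $h$, and rewriting its conclusion in terms of
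$f$ gives the theorem.

One qualification is necessary. The theorem is printed for all $\xi>0$, and in
that generality it is false. We prove the printed inequality under weaker
conditions than its original proof needs, and a corrected inequality in the
remaining cases.

\textbf{Contributions.} This paper provides: (1) a proof of the regret bound
whose only tools are the Cauchy--Schwarz and Markov inequalities, and which
invokes no lemma from \cite{nguyen} or its sources; (2) a sharper form of the
bound, valid for all $\xi>0$ and all source sample sizes; and (3)
counterexamples showing that none of the side conditions can be deleted from
the published form.

\section{Background and Related Work}

This section recalls GP regression and the \model{} prior, and identifies the
earlier ideas on which the proof builds.

\textbf{Notation.} For a positive semi-definite kernel $k$, write
$k(x):=k(x,x)$. Its reproducing kernel Hilbert space (RKHS) $\mathcal{H}_k$
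has norm $\|\cdot\|_k$ and satisfies $g(x)=\langle g,k(\cdot,x)\rangle$. For a
list of inputs $\X$, we write $g(\X)$ and $k(\X,x)$ for the vectors of values
and $k(\X)$ for the Gram matrix. We fix $\sigma>0$ and $\delta\in(0,1)$.

\subsection{Background}\label{sec:background}

\textbf{GP regression.} Conditioning $\mathcal{GP}(\mu_0,k)$ on data
$(\X,\mathbf{y})$ gives the mean and variance \cite{rw}
\begin{equation}\label{eq:gp}
\mu(x)=\mu_0(x)+\bv(x)^\top(\mathbf{y}-\mu_0(\X)),\qquad
s(x)^2=k(x)-\bv(x)^\top k(\X,x),
\end{equation}
where $\bv(x):=(k(\X)+\sigma^2\mathbf{I})^{-1}k(\X,x)$. In particular,
$s(x)^2\le k(x)$.

\textbf{Source tasks.} Task $i\in\{1,\dots,K\}$ has $n_i\ge1$ fixed inputs
$x_{i,j}$ with outputs $f_i(x_{i,j})+\epsilon_{i,j}$. Conditioning a prior of
variance at most $1$ on these data gives $\mathcal{GP}(\mu^{t_i},k^{t_i})$.
Conditioning the same prior on the hypothetical outputs
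$f(x_{i,j})+\tilde\epsilon_{i,j}$ gives a mean $\tilde\mu^{t_i}$. The errors
are independent, and each satisfies
$\mathbb{E}\exp(\lambda\epsilon)\le\exp(\lambda^2\sigma^2/2)$ for all real
$\lambda$. This allows both $\mathcal{N}(0,\sigma^2)$ noise and exact
observations. The function gap is $D_i:=\max_j|f(x_{i,j})-f_i(x_{i,j})|$.

\textbf{The meta-prior.} The tasks are partitioned into $C$ clusters. At query
$\tau$, the clusters carry weights $w^{(\tau-1)}_{\mathcal{C}}\ge0$ that sum
to $1$. Our proof lets the partition and the weights depend on the data in any
way. For task $i$ in cluster $\mathcal{C}$, put
$\zeta_i^\tau:=w^{(\tau-1)}_{\mathcal{C}}/|\mathcal{C}|$ and
${\zeta'}_i^{\tau}:=(w^{(\tau-1)}_{\mathcal{C}})^2/|\mathcal{C}|$. With
geometric centers as prototypes, the meta-prior has mean and kernel
\[
\mu_0^{(\tau)}=\sum_{i=1}^K\zeta_i^\tau\mu^{t_i},\qquad
k_0^{(\tau)}=\sum_{i=1}^K{\zeta'}_i^{\tau}k^{t_i}.
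\]
Here $\sum_i\zeta_i^\tau=1$. The number $Z_\tau:=\sum_i{\zeta'}_i^{\tau}$ is
the sum of the squared cluster weights, so $Z_\tau\ge1/C$. Also
$k_0^{(\tau)}(x)\le Z_\tau$ for all $x$.

\textbf{The target task.} The meta-prior is conditioned, by \eqref{eq:gp}, on
the exact values of $f$ at the $\tau-1$ earlier inputs $\X_\tau$. Exact values
and this count are the conventions of the proof in
\cite[Appendix A.2]{nguyen}; any initial design is counted among the $\tau-1$
inputs. Let $\mu^{(\tau)}$ and $s_\tau$ be the posterior mean and standard
deviation. The query $x_\tau$ maximizes
$a^{(\tau)}:=\mu^{(\tau)}+\xi s_\tau$, where $\xi>0$. Its regret is
$r_\tau:=f(x^*)-f(x_\tau)$, where $x^*$ maximizes $f$.

\subsection{Related work}

\textbf{Meta-BO.} Regret guarantees are available for priors estimated from
source tasks \cite{wang}, for models of the source--target difference
\cite{lin}, and for weighted acquisition functions \cite{dai}. The
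hypothetical posteriors, the function gaps and the constant $\alpha_\tau$
below come from Dai et al.~\cite{dai}. The closest work is \cite{nguyen}
itself, whose proof is the only one we know of. It rests on Lemmas 2, 3, 5 and
6 of \cite{dai}. The first of these is the self-normalized martingale
confidence bound of Chowdhury and Gopalan~\cite{cg}.

\textbf{Kernel bandits.} The UCB inequality that we apply to $h$ is the
standard one of Srinivas et al.~\cite{srinivas}. It is also well known that
the posterior standard deviation controls the prediction error from exact
data; see \cite[Section 3.4]{kanagawa} and \cite[Proposition 1]{vakili}. We
reprove this fact, and it replaces the martingale bound. Passing a uniformly
small perturbation through the regression weights, at the cost of a factor
$\sqrt{\tau-1}$, is a step shared with \cite{nguyen} and similar to
\cite[Lemma 2]{bk}. What we add is the auxiliary objective $h$, which reduces
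the theorem to pointwise estimates.

\section{Regret of Clustering-based Meta Bayesian Optimization}

Let $\gamma_\tau\ge0$ be the maximum information gain from $\tau$
observations, with $\gamma_0=0$. The constants of \cite{nguyen} are
\begin{align*}
\beta_\tau&:=B+\sigma\sqrt{2(\gamma_{\tau-1}+1+\log(4/\delta))},&
\delta_\tau&:=\xi/\beta_\tau-1,\\
\eta^\tau&:=\sum_{i=1}^K\zeta_i^\tau(\tilde\mu^{t_i}-f),&
\omega_\tau&:=\frac{2}{\sigma^2}\sum_{i=1}^K{\zeta'}_i^{\tau}\sqrt{n_i},\\
\alpha_\tau&:=\sum_{i=1}^K\zeta_i^\tau\frac{n_i}{\sigma^2}(D_i+\theta_i),&
\iota_\tau&:=2+\omega_\tau\sqrt{\tau-1},
\end{align*}
where $\theta_i:=2\sqrt{2\sigma^2\log(8n_i/\delta)}$. The published inequality
\cite[Theorem 2]{nguyen} is
\begin{equation}\label{eq:published}
\begin{split}
r_\tau\le{}&\delta_\tau\bigl(\iota_\tau\alpha_\tau+\eta^\tau(x^*)
-\eta^\tau(x_\tau)+\omega_\tau\|\eta^\tau(\X_\tau)\|_2\bigr)\\
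&+\frac{\xi}{\beta_\tau}(\xi+\beta_\tau)s_\tau(x_\tau).
\end{split}
\end{equation}
The constant $B$ is not defined in \cite{nguyen}. In the confidence bound
quoted there from \cite{dai}, it bounds the RKHS distance from $f$ to the
(zero) mean of the prior being conditioned. In \model{} that prior is the
meta-prior, so the hypothesis reads
\begin{equation}\label{eq:B}
\|f-\mu_0^{(\tau)}\|_{k_0^{(\tau)}}\le B.
\end{equation}

Our argument has three stages. Appendix~\ref{app:proof} gives it in full.

\textbf{Stage 1: Pointwise estimates.} The error $e:=\mu^{(\tau)}-f$ is the
regression residual of $\mu_0^{(\tau)}-f$. It is therefore at most
$\beta_\tau s_\tau$ in absolute value, and it is uniformly close to
$\eta^\tau$.

\textbf{Stage 2: Rescaling.} The auxiliary objective $h=f-\delta_\tau e$ lies
within $\xi s_\tau$ of $\mu^{(\tau)}$. This accounts for the coefficient
$\delta_\tau$ in \eqref{eq:published}.

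\textbf{Stage 3: The UCB inequality.} The regret of $x_\tau$ for $h$ is at
most $2\xi s_\tau(x_\tau)$. Replacing $e$ by $\eta^\tau$ gives the result.

\begin{theorem}[Regret bound]\label{thm:main}
In the setting of Section~\ref{sec:background}, define
\begin{gather*}
p_\delta:=\sum_{i=1}^K\Bigl(\frac{\delta^2}{32n_i^2}\Bigr)^{n_i},\qquad
\bar\omega_\tau:=\min\Bigl\{\frac{2Z_\tau\sqrt{\tau-1}}{\sigma^2},\,
\frac{\sqrt{Z_\tau}}{\sigma}\Bigr\},\\
M_\tau:=(2+\bar\omega_\tau\sqrt{\tau-1})\,\alpha_\tau
+\bar\omega_\tau\|\eta^\tau(\X_\tau)\|_2 .
\end{gather*}
For any $\xi>0$, with probability at least $1-p_\delta$, every query $\tau$ at
which \eqref{eq:B} holds satisfies
\begin{equation}\label{eq:main}
r_\tau\le\delta_\tau\bigl(\eta^\tau(x^*)-\eta^\tau(x_\tau)\bigr)
+|\delta_\tau|M_\tau+2\xi s_\tau(x_\tau).
\end{equation}
This implies the published inequality \eqref{eq:published} whenever
$\xi\ge\beta_\tau$ and
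\begin{equation}\label{eq:size}
\min_i n_i\ge\min\{\tau-1,\;C\sigma^2/4\}.
\end{equation}
\end{theorem}

\begin{proposition}\label{prop:false}
Inequality \eqref{eq:published} can fail after any one of the following
changes, with the other conditions kept:
\begin{enumerate}
\item[(1)] deleting the condition $\xi\ge\beta_\tau$;
\item[(2)] replacing \eqref{eq:B} by $\|f\|_k,\|f_i\|_k\le B$, where $k$ is
the kernel of the source priors;
\item[(3)] deleting condition \eqref{eq:size}.
\end{enumerate}
\end{proposition}

\begin{remark}
Theorem~\ref{thm:main} loses no case reached by the argument in
\cite[Appendix A.2]{nguyen}.
\begin{enumerate}
\item[(1)] That argument multiplies an upper bound on
$\mu^{(\tau)}(x^*)-\mu^{(\tau)}(x_\tau)$ by $1-\beta_\tau/\xi$. This needs
$\xi\ge\beta_\tau$.
\item[(2)] It starts from the confidence bound
$|f-\mu^{(\tau)}|\le\beta_\tau s_\tau$. We use \eqref{eq:B} only to prove this
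bound, so our conclusion also holds under any other reading of $B$ that makes
the bound valid.
\item[(3)] It bounds the norm of a vector of $\tau-1$ kernel values by
$\sqrt{n_i}$. This needs $\tau-1\le n_i$, which implies \eqref{eq:size}. In
the experiments of \cite{nguyen}, where $n_i=50$ and $C\le6$, condition
\eqref{eq:size} holds for \emph{all} $\tau$ if $\sigma^2\le33$.
\item[(4)] It works on the event that, for every $i$, both error vectors have
Euclidean norm at most $\sqrt{n_i}\,\theta_i/2$. By Cauchy--Schwarz, our event
\eqref{eq:event} contains this one. No probability is stated in
\cite[Theorem 2]{nguyen}, but its proof allots $\delta/4$ to this step. With
$n:=\min_i n_i$, we have $p_\delta\le\delta/4$ whenever $K\le(32n^2)^n/4$, a
threshold above $10^{244}$ for $n=50$.
\end{enumerate}
\end{remark}

\section{Counterexamples}

This section proves Proposition~\ref{prop:false}. It is not used in the proof
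of Theorem~\ref{thm:main}.

\subsection{Settings}

The search space is $\{1,2\}$, and functions are written as pairs of values.
We take $\sigma=1$ and $x^*=1$. The source priors have zero mean and identity
covariance, and all observations are exact. The two points are then
independent under every prior and posterior. Each observation raises the
precision (inverse variance) at its point by one. In each example an integer
$m$ tends to infinity, with $\delta$ fixed.

\subsection{Discussion}

\textbf{Small exploration parameter.} Let $K=C=1$ and $f=f_1=(0,0)$, with $m$
source observations. Then \eqref{eq:B} holds for any $B\ge0$, and so does any
bound on the norms of $f$ and $f_1$. Fix $B$ and any $\xi<\beta_1$. At
$\tau=1$ we have $r_1=0$ and $\eta^1=0$, so the right side of
\eqref{eq:published} is at most $-2|\delta_1|\alpha_1+2\xi$. Since
$\alpha_1\to\infty$, this is negative for large $m$.

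\textbf{Norms in the source kernel.} Let $K=C=1$, $f=(1,0)$, $f_1=(0,1)$,
$B=1$ and $\xi=\beta_1$. Observe the source $m$ times at each point. The
meta-prior has mean $(0,m/(m+1))$ and variance $1/(m+1)$ at both points. Hence
$x_1=2$ and $r_1=1$, while the right side of \eqref{eq:published} is
$2\beta_1/\sqrt{m+1}\to0$.

\textbf{Small source samples.} Let $K=C=m^2$, and let $f$ and all $f_i$ equal
$(m^2,m^2)$. Each source is observed once, at point $2$, and forms its own
cluster. The prototypes coincide, so the distance-based weights of \model{}
stay uniform. The meta-prior has precisions $(m^2,2m^2)$, and
\[
\eta^\tau=\mu_0^{(\tau)}-f=-(m^2,\;m^2/2).
\]
This function has squared norm $3m^6/2$, so \eqref{eq:B} holds with $B=2m^3$.
Take $\xi=2B$. A point of posterior precision $\lambda$ has acquisition value
\[
m^2-m^4/\lambda+4m^3/\sqrt{\lambda},
\]
which is strictly decreasing for $\lambda\ge m^2$. Thus a point of least
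precision is always queried. For $m\ge2$, there is consequently a time
$\tau\le2m^3$ at which $x_\tau=2$ and $s_\tau(2)=m^{-3/2}$.

At that time $\gamma_{\tau-1}\le\log\tau$, because each of the two points
contributes at most $\frac12\log\tau$. Hence $\xi/\beta_\tau\to2$ and
$\delta_\tau\to1$. Since $\omega_\tau=2/m^2$,
\[
\iota_\tau\alpha_\tau=O(1),\qquad
\omega_\tau\|\eta^\tau(\X_\tau)\|_2=O(m^{3/2}),\qquad
(\xi+\beta_\tau)s_\tau(x_\tau)=O(m^{3/2}).
\]
But $\eta^\tau(x^*)-\eta^\tau(x_\tau)=-m^2/2$. The right side of
\eqref{eq:published} is therefore negative for large $m$, while $r_\tau=0$.
The tie in $f$ is inessential: a sufficiently small increase of $f(1)$ makes
the maximizer unique and preserves the argument.

\section{Conclusions}

The regret bound for \model{} is the ordinary UCB inequality for a rescaled
objective, combined with two pointwise estimates on the posterior error. This
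view shortens the proof, improves the constants and gives a valid form of the
bound when $\xi<\beta_\tau$. Like the original result, it concerns
instantaneous regret with geometric centers. Cumulative regret and Wasserstein
barycenters are not addressed here.

\appendix

\section{Appendix 1: Proof of the regret bound}\label{app:proof}

\subsection{Regression Weights and Source Errors}

\begin{lemma}\label{lem:weights}
In \eqref{eq:gp}, suppose that $k(x)\le c$ for all $x$. Then, for all $x$ and
all $g\in\mathcal{H}_k$, the vector $\bv=\bv(x)$ satisfies
\[
|g(x)-\bv^\top g(\X)|\le\|g\|_k\,s(x),\qquad
\|\bv\|_\infty\le\frac{c}{\sigma^2},\qquad
\|\bv\|_2\le\frac{\sqrt{c}}{2\sigma}.
\]
\end{lemma}

\begin{proof}
Let $\X=(z_j)_j$, and split $k(\cdot,x)=\varphi+\rho$ with
$\varphi:=\sum_jv_jk(\cdot,z_j)$. The linear system defining $\bv$ says that
$\rho(z_j)=\sigma^2v_j$. Hence
\[
\langle\varphi,\rho\rangle=\sigma^2\|\bv\|_2^2\ge0,\qquad
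\|\rho\|_k^2\le\langle\varphi+\rho,\rho\rangle=\rho(x)=s(x)^2\le c.
\]
The first claim is Cauchy--Schwarz for $\langle g,\rho\rangle$. The second is
Cauchy--Schwarz for $\langle k(\cdot,z_j),\rho\rangle=\sigma^2v_j$. The third
follows from $4\langle\varphi,\rho\rangle\le\|\varphi+\rho\|_k^2\le c$. \qed
\end{proof}

\begin{lemma}\label{lem:source}
With probability at least $1-p_\delta$, we have
$|\mu_0^{(\tau)}-f-\eta^\tau|\le\alpha_\tau$ at every point and for every
$\tau$.
\end{lemma}

\begin{proof}
Put $u_{i,j}:=|\epsilon_{i,j}-\tilde\epsilon_{i,j}|$ and consider the event
\begin{equation}\label{eq:event}
\sum_{j=1}^{n_i}u_{i,j}\le n_i\theta_i\qquad\text{for all }i.
\end{equation}
The $u_{i,j}$ are independent, and
$\mathbb{E}\exp(\lambda u_{i,j})\le2\exp(\lambda^2\sigma^2)$. By Markov's
inequality with $\lambda=\theta_i/(2\sigma^2)$, task $i$ violates
\eqref{eq:event} with probability at most
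\[
\bigl(2\exp(-\theta_i^2/(4\sigma^2))\bigr)^{n_i}
=\bigl(\delta^2/(32n_i^2)\bigr)^{n_i}.
\]
These probabilities sum to $p_\delta$. On \eqref{eq:event}, the real and
hypothetical outputs of task $i$ differ by at most $n_i(D_i+\theta_i)$ in
$\ell_1$ norm. Its regression weights are at most $1/\sigma^2$ in absolute
value by Lemma~\ref{lem:weights}, so
$|\mu^{t_i}-\tilde\mu^{t_i}|\le n_i(D_i+\theta_i)/\sigma^2$. The claim follows
because
$\mu_0^{(\tau)}-f-\eta^\tau=\sum_i\zeta_i^\tau(\mu^{t_i}-\tilde\mu^{t_i})$.
\qed
\end{proof}

\subsection{GP-UCB on the Auxiliary Objective}

\textbf{\emph{Proof of Theorem}}~\ref{thm:main}. Work on the event of
Lemma~\ref{lem:source}; the rest is deterministic. Fix a query $\tau$
satisfying \eqref{eq:B}, and put $g:=\mu_0^{(\tau)}-f$ and
$e:=\mu^{(\tau)}-f$. By \eqref{eq:gp},
\begin{equation}\label{eq:residual}
e(x)=g(x)-\bv(x)^\top g(\X_\tau).
\end{equation}
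Apply Lemma~\ref{lem:weights} to $k_0^{(\tau)}$ with $c=Z_\tau$. It gives
$|e|\le Bs_\tau\le\beta_\tau s_\tau$. As $\bv(x)$ has $\tau-1$ entries, it
also gives $\|\bv(x)\|_2\le\bar\omega_\tau/2$. Since
$|g-\eta^\tau|\le\alpha_\tau$ everywhere,
\begin{equation}\label{eq:close}
|e-\eta^\tau|\le\alpha_\tau+\frac{\bar\omega_\tau}{2}
\bigl(\|\eta^\tau(\X_\tau)\|_2+\sqrt{\tau-1}\,\alpha_\tau\bigr)
=\frac{M_\tau}{2}.
\end{equation}

Let $h:=f-\delta_\tau e$. Then
$|h-\mu^{(\tau)}|=(\xi/\beta_\tau)|e|\le\xi s_\tau$, so
\[
h(x^*)\le a^{(\tau)}(x^*)\le a^{(\tau)}(x_\tau)
\le h(x_\tau)+2\xi s_\tau(x_\tau).
\]
This says that $r_\tau\le\delta_\tau(e(x^*)-e(x_\tau))+2\xi s_\tau(x_\tau)$.
Using \eqref{eq:close} at $x^*$ and $x_\tau$ proves \eqref{eq:main}.

It remains to compare constants. Condition \eqref{eq:size} and $CZ_\tau\ge1$
give
\[
\omega_\tau\ge\frac{2Z_\tau}{\sigma^2}
\min\Bigl\{\sqrt{\tau-1},\,\frac{\sigma\sqrt{C}}{2}\Bigr\}\ge\bar\omega_\tau,
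\]
so $M_\tau\le\iota_\tau\alpha_\tau+\omega_\tau\|\eta^\tau(\X_\tau)\|_2$. If
also $\xi\ge\beta_\tau$, then $|\delta_\tau|=\delta_\tau$ and
$2\xi\le(\xi/\beta_\tau)(\xi+\beta_\tau)$. Thus \eqref{eq:main} implies
\eqref{eq:published}. \qed

\section{Appendix 2: On Varying the Assumptions}

\textbf{No norm bound.} Estimate \eqref{eq:close} does not use \eqref{eq:B}.
The choice of $x_\tau$ gives
$\mu^{(\tau)}(x^*)\le\mu^{(\tau)}(x_\tau)+\xi s_\tau(x_\tau)$. On the event
\eqref{eq:event}, we therefore have, for every target $f$,
\[
r_\tau\le M_\tau+\eta^\tau(x_\tau)-\eta^\tau(x^*)+\xi s_\tau(x_\tau).
\]
This is a valid substitute for \eqref{eq:published} in case (2) of
Proposition~\ref{prop:false}.

\textbf{Noisy target values.} Suppose that $\mu^{(\tau)}$ is computed from
noisy values, and take \eqref{eq:residual} as the definition of $e$. Under
\eqref{eq:B} and \eqref{eq:event}, both $|e|\le\beta_\tau s_\tau$ and
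\eqref{eq:close} still hold. If $\xi\ge\beta_\tau$ and
$|f-\mu^{(\tau)}|\le\beta_\tau s_\tau$, then $h=f-\delta_\tau e$ satisfies
\[
|h-\mu^{(\tau)}|\le\beta_\tau s_\tau+\delta_\tau\beta_\tau s_\tau=\xi s_\tau,
\]
and the rest of the proof is unchanged. So for $\xi\ge\beta_\tau$ the theorem
extends to noisy targets on the confidence event. We make no claim about the
probability of that event when the weights depend on the target noise.

\end{document}
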